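# A SHARP VARIANCE THRESHOLD FOR TEMPORAL CREDIT IN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation (OPD) usually drops or discounts future feedback, because the exact sequence gradient has worst-case variance cubic in the horizon $T$. This choice is treated as a gradual tradeoff between bias and variance. We show that in the worst case it is a threshold. For teachers with a context of $\tau$ tokens, the critical variance per rollout is $\Theta(T\tau^2)$, which is cubic at full context. Below it, every credit rule that keeps supervision dense fails. This holds for nonlinear rules, for every batch size, and when variance is measured after an optimal prefix control. For any small $\varepsilon\ge e^{-\Omega(\tau)}$, we give one teacher and one student with $O(\log(1/\varepsilon))$ parameters on which all such rules end at reverse KL at least $1/3$ per token, even when started at the optimum. Reward-to-go truncated at $\tau$ has variance $O(T\tau^2)$ and reaches KL $\varepsilon$ from every start. The same threshold governs convergence: locating an approximate stationary point of a rule below it takes $2^{\Omega(\tau)}$ teacher queries, while reward-to-go needs polynomially many rollouts.

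## 1 INTRODUCTION

In OPD, a student generates a sequence and a teacher scores each of its tokens (Agarwal et al., 2024). A credit rule turns these scores into an update. Reward-to-go (RTG) charges a token for all later disagreement and is unbiased for the sequence reverse-KL gradient. The token-local rule charges it only for its own disagreement. Discounted and $k$-step rules lie between the two.

Anonymous (2027) proved that the worst-case variance is $\Theta(T^2)$ for token-local and $\Theta(T^3)$ for RTG, and that time-only controls leave the cubic rate intact. That analysis does not say what the extra variance buys. Its optimization bound assumes a fixed objective, which a biased rule need not have. Nor would a lower bound on gradient estimation settle the matter, since a rule can estimate the gradient poorly and still train a good student. We ask how much variance a rule must have for training to succeed.

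Our key observation is that low variance makes influence travel in one direction. Suppose the teacher's advice about one behavior depends on how often the student showed another behavior earlier in the rollout. A dense rule follows the advice. By the Cramér–Rao inequality, a low-variance rule can assign almost no credit to the earlier behavior that caused it. A parameter trained on rare prompts can therefore control a parameter trained on prompts twice as common, and meet almost no resistance. Repeating this step doubles the weight of an error at each stage.

**Contributions.**

- **A sharp threshold for accuracy.** On one instance, all stationary points of the sequence objective are exponentially accurate, while all stationary points of all dense rules with variance below $cT\tau^2$ have constant KL per token. Stochastic training shows the same separation from every initialization (Theorem 5).
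- **No intermediate regime.** Every dense rule below the threshold can amplify the best student's error by $e^{\Omega(\tau)}$. Token-local already guarantees $e^{O(\tau)}$. Partial credit thus improves at most the constant in the exponent (Corollary 6).
- **The same threshold for convergence.** Below it, no algorithm finds an approximate stationary point with subexponentially many teacher queries (Theorem 7).

## 2 Background and Motivation

**Trading future credit for variance.** Fu et al. (2026) compare the targets and variances of token-level and sequence-level OPD. Fan et al. (2026) use $k$-step returns, and S. Liu et al. (2026) use discounting. In policy gradients, Baxter & Bartlett (2001) relate the bias of discounting to mixing time. These results analyze specified estimators.

**Known failures of local updates.** Nota & Thomas (2020) show that the usual discounted policy update is not a gradient and can have a pessimal fixed point. The closest result for distillation is due to H. Liu et al. (2026). They give two policies with log-ratios of order $B$ and risks $e^{-\Omega(B)}$ and $\Omega(B)$, such that refitting local losses retains the bad policy if initialization selects it. Rohatgi et al. (2025) prove a linear Hellinger approximation barrier for next-token objectives. Hong et al. (2026) and Zhang et al. (2026) describe OPD runs in which local updates steer the student toward unreliable supervision. Our failure occurs with bounded feedback and from every initialization, and the rule may use future feedback in any way its variance allows.

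**Hardness of fixed points.** Token-local stationarity is a form of performative stability (Perdomo et al., 2020), for which Anagnostides et al. (2026) prove PPAD-hardness and exponential query bounds. Those results concern updates that freeze the data distribution. Our hardness proof borrows purification and voting from Deligkas et al. (2022), and oracle gates from Bernasconi et al. (2026).

**What remains open.** A counterexample to one rule leaves room for a better rule. We therefore treat all dense rules together and constrain only their variance. Bounding the change of a mean through a variance is a classical method; see Derumigny & Schmidt-Hieber (2023). The new step is to turn that bound into amplification during training.

## 3 Setting

Fix a horizon $T$ and an even context length $\tau$ dividing $T$. A token is a pair $(Y_t,U_t)\in\{-1,1\}\times[0,1)$, consisting of a *bit* and a *seed*. Both models draw each seed uniformly and independently. A seed thus represents a choice on which they agree but which may matter later. A bit with logit $z$ has law $\pi_z(y)=e^{zy}/(2\cosh z)$ and mean $\tanh z$.

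A prompt $x$ is drawn from a finite set with probability $w_x$. The student has parameters $\theta\in\Theta=[-1,1]^d$ and a fixed index map $i(x,t)\in\{0,\dots,d\}$. It draws independent bits $Y_t\sim\pi_{\theta_{i(x,t)}}$, where $\theta_0=-1$ is frozen. The teacher's logit $\beta_t\in[-1,1]$ is any measurable function of $x$, $t$ and the preceding $\tau-1$ tokens. Write $\mathcal C_{T,\tau}$ for this class of pairs.

Put $\mu_i=\tanh\theta_i$, and let $e_i$ be the $i$th basis vector, with $e_0=0$. For $i=i(x,t)$, the feedback and score are

$$r_t=\log\frac{\pi_{\theta_i}(Y_t)}{\pi_{\beta_t}(Y_t)},\qquad s_t=(Y_t-\mu_i)e_i. \tag{1}$$

Hence $|r_t|\le2$ and $\mathbb E\|s_t\|^2\le1$. With $P_\theta$ and $Q$ the rollout laws, the objective is reverse KL per token:

$$J(\theta)=\frac1T\sum_x w_x\,\mathrm{KL}\big(P_\theta(\cdot\mid x)\,\|\,Q(\cdot\mid x)\big)\in[0,2],\qquad J^\star=\min_\Theta J. \tag{2}$$

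**Definition 1** (Credit rule)**.** A credit rule takes $m\ge1$ independent student rollouts on one prompt and returns an integrable vector $G\in\mathbb R^d$. The vector is any measurable, possibly randomized function of the student, the prompt, and the bits and teacher logits along the rollouts. It vanishes on coordinates that the prompt does not use. Its mean fields are

$$v^x(\theta)=\mathbb E[G\mid x]/T,\qquad v(\theta)=\sum_xw_xv^x(\theta).$$

This includes every weighted sum of scores whose weights are computed from the two models' log-probabilities. Proposition 10 treats rules that also read the seeds.

Any rule can be made quiet by scaling it down, so we must fix the strength of its signal. We do so only on teachers for which there is no future credit to assign.

**Definition 2** (Dense rule)**.** Let $n_i$ be the number of positions of prompt $x$ that use coordinate $i$. A rule is $\lambda$-dense if the following hold for every pair, prompt and $\theta$.

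- **(D1)** If the teacher's logits on $x$ do not depend on the bits, then $|v_i^x|\le2n_i/T$.
- **(D2)** Suppose these logits are nonrandom and equal $\sigma\in\{-1,1\}$ at all positions using $i$. If $n_i\ge T/2$ and $\sigma\theta_i\le1/2$, then $-\sigma v^x_i\ge\lambda$.

Thus a token exerts a bounded pull on average, and a mistake repeated over half of a rollout is corrected at a constant rate per token.

**Definition 3** (Variance cost)**.** A prefix control is a sum $B=\sum_{j\le m}\sum_{t\le T}b_{j,t}s_{j,t}$, where $b_{j,t}$ is a square-integrable function of the tokens before position $t$ in rollout $j$. These functions may depend on the teacher. A rule has variance cost at most $V$ if, for every pair in $\mathcal C_{T,\tau}$, prompt and $\theta$, some prefix control gives

$$\operatorname{tr}\operatorname{Cov}(G-B\mid x)\le V/m. \tag{3}$$

The cost is measured per rollout, so averaging independent copies does not change it. Training uses fresh prompts and rollouts, deterministic step sizes $\eta_k\ge0$, and controls satisfying (3):

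$$\theta^{(k+1)}=\Pi_\Theta\big(\theta^{(k)}-\eta_k(G_k-B_k)/T\big). \tag{4}$$

Define $\operatorname{gap}(\theta)=\max_{\theta'\in\Theta}\langle v(\theta),\theta-\theta'\rangle$. A point is *stationary* if its gap is zero. Such points exist whenever $v$ is continuous, by Brouwer's theorem.

The matrix rules $G_A=\sum_{t,u}A_{tu}r_us_t$ of Anonymous (2027) are examples with $m=1$. Let $g_k$ be the $k$-step rule, $A_{tu}=\mathbf 1\{0\le u-t<k\}$. Then $g_1$ is token-local and $g_T$ is RTG.

**Proposition 4** (Matrix rules)**.** *Every matrix rule with unit diagonal is $\frac1{10}$-dense. For $k\le\tau$, the rule $g_k$ has variance cost at most $8T\tau k$. If $(1-\gamma)^{-1}\le\tau$, the discounted rule $A_{tu}=\gamma^{u-t}\mathbf 1\{u\ge t\}$ has cost $O(T\tau/(1-\gamma))$. The rule $g_\tau$ has $v=\nabla J$.*

## 4 Sharp Variance Threshold

Fix $\lambda\in(0,1]$ and put $\alpha=\lambda/2000$. Call a rule **subcritical** if it is $\lambda$-dense and has variance cost at most $\alpha^3T\tau^2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants depending only on $\lambda$. We have not optimized them.

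For $\lambda=1/10$, the subcritical rules include $g_k$ with $k\le c\tau$ and discounting with $(1-\gamma)^{-1}\le c\tau$. The exact rule $g_\tau$ has cost at most $8T\tau^2$, within a constant factor of the subcritical range.

**Theorem 5** (Accuracy threshold)**.** *Let $\tau\ge C$ and $e^{-c\tau}\le\varepsilon\le1/10$. There is a pair in $\mathcal C_{T,\tau}$, with $d=\lceil\log_2(10/\varepsilon)\rceil$ parameters and $2d$ prompts, that has the following properties.*

*(a) Every stationary point of $g_\tau$ has $J\le\varepsilon$.*

*(b) Every stationary point of every subcritical rule has $J\ge1/3$.*

*(c) Run (4) from any point with $\sum_k\eta_k^2\le c\delta\varepsilon^2/\tau$, where $\delta\in(0,1)$. With probability at least $1-\delta$, at every $n$ with $\sum_{k<n}\eta_k\ge C/\varepsilon^2$,*

$$J(\theta^{(n)})\le\varepsilon\ \text{ for }g_\tau,\qquad J(\theta^{(n)})\ge1/3\ \text{ for any given subcritical rule}.$$

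A constant step size meets both conditions in (c) within $O(\tau/(\delta\varepsilon^6))$ steps. In particular, a subcritical rule destroys an optimal student in a polynomial number of steps.

Define the *amplification* of a rule as the supremum, over pairs with $J^\star>0$, of $\inf J(\theta)/J^\star$, where the infimum runs over its stationary points.

**Corollary 6** (No intermediate regime)**.** *For $\tau\ge C$, amplification equals $1$ for $g_\tau$, is at least $e^{c\tau}/3$ for every subcritical rule, and is at most $e^{2\tau}$ for token-local.*

One might still expect a quieter rule to settle faster. In the next theorem, a teacher query returns the logit at any chosen prompt and prefix.

**Theorem 7** (Convergence threshold)**.**

*(a) On every pair in $\mathcal C_{T,\tau}$ and for $\varepsilon\in(0,1)$, minibatch training with $g_\tau$ finds a point with gap at most $\varepsilon$, with probability at least $2/3$, using $O(d^2\tau^2/\varepsilon^4)$ rollouts.*

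*(b) Let $\tau\ge C$. There are a student with at most $\tau^3$ parameters and prompts, and a family of teachers, such that the following holds for every subcritical rule. Any randomized algorithm that finds a point with gap at most $\tau^{-5}$, with probability at least $2/3$ on each of these teachers, makes at least $2^{c\tau}$ teacher queries in the worst case.*

A rollout costs $T$ queries. At $\tau=T$, a constant-factor change in variance therefore separates polynomial from exponential query complexity. Part (b) places no restriction on the optimizer. Appendix D.3 also gives PPAD-hardness for explicitly described teachers.

## 5 Error Amplification under Low Variance

### 5.1 One-way gates

A *gate* is a prompt whose rollout consists of $T/\tau$ blocks with the same design.

- The first half of a block is the *probe*. Each probe position uses an input coordinate or is frozen. The teacher's logit there is $-1$.
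- The second half uses one output coordinate, distinct from the inputs, or is frozen. The teacher's logit there equals the block's *label*.
- The label is $+1$ if $U<\ell(y)$ and $-1$ otherwise. Here $y$ lists the probe bits, $U$ is the last probe seed, and $\ell$ takes values in $[0,1]$.

This teacher reads at most $\tau-1$ preceding tokens.

**Lemma 8** (Variance limits sensitivity)**.** *Suppose a rule has variance cost at most $\rho T\tau^2$. Let two gates differ only in their label functions $\ell=\sin^2\phi$ and $\ell'=\sin^2\phi'$, with angles in $[0,\pi/2]$. Their mean fields satisfy*

$$\|v^{\ell}(\theta)-v^{\ell'}(\theta)\|\le2\sqrt{\rho\tau}\,\big(\mathbb E_\theta[\phi(y)-\phi'(y)]^2\big)^{1/2}. \tag{5}$$

The group size $m$ does not appear. Larger groups lower the permitted variance and raise the Fisher information by the same factor.

Let $N=\lceil\alpha\tau\rceil$. A *ramp gate* assigns $N$ probe positions to one input and freezes the rest of the probe. Its label function is $h(\bar Y)$, where $\bar Y$ is the average of these $N$ bits. Put $S(u)=3u^2-2u^3$ on $[0,1]$, with $S=0$ below and $S=1$ above. We use

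$$h_{\rm rel}(z)=S(2z+\tfrac12),\qquad h_{\rm pen}(z)=S(\tfrac z2+\tfrac5{16}). \tag{6}$$

A *relay* is a ramp gate with $h_{\rm rel}$ and a trainable output. A *penalty* is a ramp gate with $h_{\rm pen}$ and a frozen output. A *test gate* is any gate with a trainable output and a $\{0,1\}$-valued $\ell$.

**Lemma 9** (One-way influence)**.** *Let $\tau\ge C$, $\sigma\in\{-1,1\}$, and let the rule be subcritical.*

*(a) On a ramp gate $x$ with input $j$, we have $|v^x_j|\le12\alpha$.*

*(b) On a relay $x$ from $j$ to $i$, if $\sigma\theta_j\ge1/3$ and $\sigma\theta_i\le1/2$, then $-\sigma v^x_i\ge\lambda-8\alpha$.*

*(c) On a test gate $x$, every input $j$ has $|v^x_j|\le\sqrt\tau$. If a block's label is $\sigma$ with probability at least $1-1/\tau$ and the output has $\sigma\theta_i\le1/2$, then $-\sigma v^x_i\ge\lambda-8\alpha$.*

### 5.2 One chain defeats every subcritical rule

The pair in Theorem 5 has two prompts for each $j\le d$. Put $w_j=2^j/Z$, where $Z=65(2^{d+1}-2)$.

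- *Drive $j$* has probability $w_j$. Drive $1$ has a frozen probe, output $1$ and $\ell\equiv1$. For $j\ge2$, drive $j$ is a relay from $j-1$ to $j$.
- *Penalty $j$* has input $j$ and probability $64w_j$.

The student $\theta=(-1,\dots,-1)$ is nearly exact except on drive $1$, whose probability is of order $2^{-d}$. A subcritical rule corrects that prompt by raising $\theta_1$. The first relay then raises $\theta_2$, and the process continues until every penalty is active. The exact gradient sees the first penalty and stops the process there.

Geometric gate weights are familiar from local-search reductions (Schäffer & Yannakakis, 1991), where they decrease along the circuit so that outputs cannot overrule inputs. Lemma 9 lets them increase.

Hiding the seeds from the rule is inessential.

**Proposition 10** (Rules that read the whole text)**.** *Suppose a subcritical rule may also read the seeds, and for each student is bounded and continuous in $\theta$ with its other arguments fixed. Then the lower bounds of Theorems 5 and 7 still hold, with teachers that depend on the rule through one integer.*

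## 6 Conclusion

For dense on-policy credit rules, variance of order $T\tau^2$ is necessary and sufficient to avoid both exponential error amplification and exponentially hard convergence. At full context, this identifies the cubic variance of RTG as the price of either guarantee.

These are worst-case statements. They do not contradict the good performance of token-local training in the experiments of Anonymous (2027). They also show what a low-variance method must give up to have a general guarantee. It can leave the student's distribution, relax density by muting supervision after a mismatch, or carry knowledge of the teacher between updates, as a bootstrapped critic does. Our results do not cover those methods.

## A Matrix Rules and Upper Bounds

### A.1 Density and variance

*Proof of Proposition 4.* If the teacher ignores the bits, then $r_u$ and $s_t$ are independent for $u\ne t$, and $\mathbb E[r_us_t]=0$. On the diagonal,

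$$\mathbb E[r_ts_t]=(1-\mu_i^2)(\theta_i-\mathbb E\beta_t)e_i,\qquad i=i(x,t).$$

Since $2/5\le1-\mu_i^2\le1$, (D1) holds and (D2) holds with $\lambda=1/10$.

Suppose $A$ is supported on lags $0\le u-t<L$, where $L\ge\tau$. Put $X_u=r_u\sum_tA_{tu}s_t$. Score orthogonality gives $\mathbb E\|X_u\|^2\le4\sum_tA_{tu}^2$. The term $X_u$ depends only on tokens in $(u-L,u]$, so terms at distance at least $L$ are independent. Hence

$$\operatorname{tr}\operatorname{Cov}(G_A\mid x)\le2L\sum_u\mathbb E\|X_u\|^2\le8L\|A\|_F^2.$$

For $g_k$, take $L=\tau$. For discounting, split the lags into intervals $[j\tau,(j+1)\tau)$. Since $\gamma^\tau\le e^{-1}$, piece $j$ has standard deviation at most $e^{-j}\sqrt{8(j+1)T\tau/(1-\gamma)}$. These bounds are summable.

RTG has mean field $\nabla J$ by the score-function identity. Each link that $g_\tau$ deletes has $u-t\ge\tau$, so its two factors are independent and its mean is zero. □

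### A.2 Amplification

*Proof of Corollary 6.* A minimizer of $J$ is stationary for $g_\tau$. The lower bound is Theorem 5 with $\varepsilon=e^{-c\tau}$; the penalties make $J^\star$ positive there.

Let $J_{\rm tok}(\theta';\theta)$ be the average local KL of $\theta'$ on prefixes drawn from $\theta$. The token-local field is its gradient in $\theta'$ at $\theta'=\theta$. This function is convex in the coordinates $\tanh\theta'_i$, so a stationary $\theta$ minimizes it over $\Theta$. Each local KL depends on fewer than $\tau$ bits, and each bit's likelihood ratio between two students is at most $e^2$. For a minimizer $\theta^\star$ of $J$,

$$J(\theta)=J_{\rm tok}(\theta;\theta)\le J_{\rm tok}(\theta^\star;\theta)\le e^{2\tau}J^\star.\qquad\square$$

### A.3 Convergence of the exact rule

*Proof of Theorem 7(a).* We follow the standard analysis of projected stochastic gradients (Ghadimi et al., 2016).

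Along a unit direction in $\Theta$, a local KL $f$ satisfies $|f|\le2$, $|f'|\le2$ and $|f''|\le5$. The log-likelihood of the preceding $\tau-1$ bits has derivative $W$ with $\mathbb EW^2\le\tau$ and $|W'|\le\tau$. Since $(\mathbb Ef)''=\mathbb E[f''+2f'W+f(W^2+W')]$, the objective is $\Lambda$-smooth with $\Lambda=13\tau$.

Take $n$ steps of size $1/(2\Lambda)$. At each step, average $g_\tau/T$ over $n$ independent prompts and rollouts, obtaining $\hat v=\nabla J+e$. Minkowski's inequality gives $\mathbb E\|g_\tau/T\|^2\le4\tau$, so $\mathbb E\|e\|^2\le4\tau/n$. For a step $\Delta=\theta^+-\theta$, projection gives

$$\langle\hat v+2\Lambda\Delta,\theta^+-\theta'\rangle\le0\qquad\text{for all }\theta'\in\Theta.$$

Together with smoothness, this yields

$$\Lambda\|\Delta\|^2\le J(\theta)-J(\theta^+)+\frac{\|e\|^2}{2\Lambda},\qquad \operatorname{gap}(\theta^+)\le2\sqrt d\,(\|e\|+3\Lambda\|\Delta\|).$$

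Sum the first inequality and use $0\le J\le2$. A uniformly chosen iterate then has $\mathbb E\operatorname{gap}^2=O(d\tau/n)$. Take $n=O(d\tau/\varepsilon^2)$ and apply Markov's inequality. □

## B Proofs for One-Way Gates

*Proof of Lemma 8.* For $a\in[0,1]$, consider the gate with angle $\phi_a=(1-a)\phi+a\phi'$. Let $\omega$ collect all bits and labels of the $m$ rollouts, and let $\mathbb P_a$ be its law. The support is finite and is the same for all $a\in(0,1)$. The rule's inputs are functions of $\omega$, so $\bar G(\omega)=\mathbb E[G\mid\omega]$ does not depend on $a$.

The score $\Psi=\partial_a\log\mathbb P_a(\omega)$ is a sum of $mT/\tau$ independent centered terms, one for each block. A Bernoulli variable with mean $\sin^2\phi$ has Fisher information $4$ in $\phi$. Thus

$$\mathbb E_a\Psi^2=\frac{4mT}{\tau}\,\mathbb E_\theta(\phi-\phi')^2.$$

Fix $a\in(0,1)$, and let $B$ be a control satisfying (3) for this teacher. Given $\omega$, the seeds are independent. The conditional law of the seeds before position $t$ depends only on the earlier bits and on the labels whose seeds precede $t$. Therefore

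$$\bar B=\mathbb E_a[B\mid\omega]=\sum_{j,t}\bar b_{j,t}s_{j,t},$$

where $\bar b_{j,t}$ is a function of those bits and labels. Conditioning reduces variance, so

$$\operatorname{tr}\operatorname{Cov}_a(\bar G-\bar B)\le\rho T\tau^2/m. \tag{7}$$

Under every $\mathbb P_{a'}$, the centered score $s_{j,t}$ is independent of the arguments of $\bar b_{j,t}$. Hence $\mathbb E_{a'}\bar B=0$ for all $a'\in(0,1)$. Differentiating at $a'=a$ gives $\mathbb E_a[\bar B\Psi]=0$. By Cauchy–Schwarz and $\mathbb E_a\Psi=0$,

$$\|\partial_a\mathbb E_a\bar G\|=\|\mathbb E_a[(\bar G-\bar B)\Psi]\|\le2T\sqrt{\rho\tau}\,\big(\mathbb E_\theta(\phi-\phi')^2\big)^{1/2}.$$

The mean is continuous on $[0,1]$. Integrate and divide by $T$. □

*Proof of Lemma 9.* Here $\rho=\alpha^3$ and $\alpha\tau\le N\le2\alpha\tau$. On $(0,1)$,

$$\frac{d}{du}\arcsin\sqrt{S(u)}=\frac3{\sqrt{(3-2u)(1+2u)}}\le\sqrt3.$$

So the angle of either ramp is $4$-Lipschitz in $\bar Y$. At the given $\theta$, compare the ramp gate with the gate whose label function is the constant $h(\mu_j)$. Since $\operatorname{Var}\bar Y\le1/N$, Lemma 8 bounds the difference of their mean fields by $8\sqrt{\rho\tau/N}\le8\alpha$.

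The comparison teacher ignores the bits. By (D1), its field on the input is at most $2N/\tau\le4\alpha$ in magnitude, which proves (a). In (b), $\sigma\mu_j\ge\tanh(1/3)>1/4$, so the comparison label is always $\sigma$. Then (D2) proves (b).

For (c), compare with the constant label $\sigma$. The angles differ by $\pi/2$ when the label is not $\sigma$, and agree otherwise. The fields therefore differ by at most $\pi\sqrt{\rho\tau\Pr(\text{label}\ne\sigma)}$. By (D1), an input has $|v_j^x|\le1+\pi\sqrt{\rho\tau}\le\sqrt\tau$. If the error probability is at most $1/\tau$, the difference is at most $\pi\sqrt\rho\le8\alpha$, and (D2) applies. □

## C Proof of the Accuracy Threshold

We prove Theorem 5 for the pair of Section 5.2. Put $\kappa=\varepsilon/20$ and $\zeta=e^{-N/128}$. The assumptions on $\tau$ and $\varepsilon$ ensure $\zeta\le\kappa/28$.

### C.1 Label probabilities

Let $F_{\rm rel}(\mu)$ and $F_{\rm pen}(\mu)$ be the expectations of the two ramps when the input bits have mean $\mu$. With $W=(Y_2+\dots+Y_N)/N$, each satisfies

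$$F'(\mu)=\frac N2\,\mathbb E[h(W+1/N)-h(W-1/N)].$$

Both are nondecreasing, and $F'_{\rm rel}\le3$. Since $h_{\rm pen}$ is continuously differentiable, $F_{\rm pen}$ and $F'_{\rm pen}$ converge uniformly to $h_{\rm pen}$ and $h'_{\rm pen}$ as $N\to\infty$. We have $h'_{\rm pen}\ge45/256>1/6$ on $[-1/2,\tanh1]$, and $h_{\rm pen}(\tanh\frac25)>1/2$. So for $\tau\ge C$,

$$F'_{\rm pen}\ge\tfrac16\ \text{ on }[-\tfrac12,\tanh1],\qquad F_{\rm pen}(\tanh\tfrac25)\ge\tfrac12. \tag{8}$$

Hoeffding's inequality gives $\Pr(\bar Y>\mu+1/8)\le\zeta$. The ramps vanish below $-1/4$ and $-5/8$ respectively, and $W+1/N\le\bar Y+1/8$ for $N\ge16$. Hence

$$F_{\rm rel}\le\zeta\ \text{ for }\mu\le-\tfrac38,\qquad F'_{\rm rel}\le3\zeta\ \text{ for }\mu\le-\tfrac12,\qquad F_{\rm pen}\le\zeta\ \text{ for }\mu\le-\tfrac34. \tag{9}$$

### C.2 Good and bad students

Put $D(z)=\mathrm{KL}(\pi_z\|\pi_{-1})$. Its derivative with respect to $\tanh z$ is $z+1$, and $D(z)\le(z+1)^2/2$. Also $\mathrm{KL}(\pi_z\|\pi_1)=D(z)-2\tanh z$. A ramp gate with input $j$ and output $i$, where $i=0$ for a penalty, therefore has KL per token

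$$\frac N\tau D(\theta_j)+\frac12D(\theta_i)-\mu_iF(\mu_j). \tag{10}$$

For drive $1$ the value is $\frac12D(\theta_1)-\mu_1$.

The penalties have total probability $64/65$, and $\frac{64}{65}\cdot\frac12\tanh1>\frac13$. By (8) and (10),

$$\theta_j\ge2/5\text{ for all }j\quad\Longrightarrow\quad J\ge1/3. \tag{11}$$

The prompts that use coordinate $1$ have probability $67w_1$, so they contribute at most $134w_1\le\varepsilon/4$ to $J$. If $\theta_j\le-1+2\kappa$, then $\mu_j\le-3/4$. When this holds for all $j\ge2$, every other prompt has KL per token at most $2\kappa^2+\zeta\le\varepsilon/2$, by (9) and (10). Thus

$$\theta_j\le-1+2\kappa\text{ for all }j\ge2\quad\Longrightarrow\quad J\le\varepsilon. \tag{12}$$

### C.3 Stationary points

Coordinate $j$ appears only in drive $j$, penalty $j$, and drive $j+1$ if it exists. Their probabilities are $w_j$, $64w_j$ and $2w_j$.

**Subcritical rules.** Suppose $\theta_j\le1/2$, and either $j=1$ or $\theta_{j-1}\ge1/3$. Lemma 9, with (D2) for drive $1$, gives

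$$-v_j\ge w_j(\lambda-8\alpha-66\cdot12\alpha)=0.6\lambda w_j\ge\lambda w_j/2. \tag{13}$$

By induction on $j$, a stationary point has $\theta_j>1/2$ for all $j$. Now (11) proves (b).

**The exact rule.** Put $F_j=F_{\rm rel}(\mu_j)$ for $j\ge1$, and $F_0=1$. Differentiate (10), discard nonnegative probe terms, and use $64\tanh1\ge48$:

$$\frac{\partial J}{\partial\mu_j}\ge w_j\Big[\frac{\theta_j+1}2-F_{j-1}-2F'_{\rm rel}(\mu_j)+48F'_{\rm pen}(\mu_j)\Big].$$

If $\mu_j\ge-1/2$, the bracket is at least $-1-6+8=1$. Suppose instead that $\mu_j<-1/2$, $j\ge2$, $\theta_j\ge-1+\kappa$ and $\theta_{j-1}\le-2/5$. Then $\mu_{j-1}\le-3/8$, and by (9) the bracket is at least $\kappa/2-7\zeta\ge\kappa/4$. Since $d\mu_j/d\theta_j\ge2/5$,

$$\frac{\partial J}{\partial\theta_j}\ge\frac{\kappa w_j}{10}\quad\text{if}\quad\begin{cases}\theta_1\ge-1/2,&j=1,\\ \theta_j\ge-1+\kappa\text{ and }\theta_{j-1}\le-2/5,&j\ge2.\end{cases} \tag{14}$$

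By induction, a stationary point has $\theta_1<-1/2$ and $\theta_j<-1+\kappa$ for $j\ge2$. Now (12) proves (a).

### C.4 Stochastic training

Both kinds of rule satisfy (D1) and have cost at most $8T\tau^2$. Comparing each gate with a constant label in Lemma 8 gives $\|v^x\|\le2+\pi\sqrt{8\tau}\le11\sqrt\tau$. With (3), this gives $\mathbb E\|(G-B)/T\|^2\le129\tau$.

The errors $\nu_k=(G_k-B_k)/T-v(\theta^{(k)})$ are martingale differences. By Doob's maximal inequality and the step-size condition, with probability at least $1-\delta$ every partial sum of $\eta_k\nu_k$ has norm at most $\kappa/4$. Work on this event. Every sum over an interval then has norm at most $\kappa/2$. The step-size condition also gives $\eta_k\|v\|\le\kappa/2$.

*Claim.* Let $z_k$ be a coordinate of $\theta^{(k)}$ or its negative, and let $z^*<1$. Suppose that from time $k_0$ on, its mean velocity is at least $a>0$ whenever $z_k\le z^*$. Then $z_n\ge z^*-\kappa$ whenever $a\sum_{k_0\le k<n}\eta_k\ge3$.

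To prove this, assume $z_n\le z^*$. A step that ends at or below $z^*$ is not lowered by projection. If $z_k\le z^*$ throughout $[k_0,n]$, then $z_n\ge-1+3-\kappa/2>1$, which is impossible. So there is a last time in this interval at which $z_k>z^*$. The drift at that step costs at most $\kappa/2$, all later drifts are positive, and the accumulated noise costs at most $\kappa/2$. The claim follows.

Apply the claim successively for $j=1,\dots,d$.

- For a subcritical rule, use (13) with $z=\theta_j$, $z^*=1/2$ and $a=\lambda w_j/2$.
- For $g_\tau$, use (14) with $z=-\theta_j$ and $a=\kappa w_j/10$. Take $z^*=1/2$ for $j=1$ and $z^*=1-\kappa$ for $j\ge2$.

Since $1/2-\kappa\ge2/5$, each stage supplies the hypothesis of the next at all later times. We have $\sum_j1/w_j\le Z=O(1/\varepsilon)$ and $\eta_k\le1$, so the stages need total step length at most $C/\varepsilon^2$. Then (11) and (12) prove (c). □

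## D Proof of the Query Lower Bound

### D.1 Simulating a network

A *network* has $n$ nodes with values $z_a\in[-1,1]$. A sample from node $a$ is a bit with law $\pi_{z_a}$. Each node has a *test*, which is a sign-valued function of at most $\tau/2$ independent samples from a fixed list of nodes. A node is *pure with sign $\sigma$* if $\sigma z_a>1/2$. The values are *consistent* if every node whose test returns $\sigma$ with probability at least $1-1/\tau$ is pure with sign $\sigma$.

**Lemma 11** (Network simulation)**.** *For $\tau\ge C$, every network has a pair with $O(n\log(n\tau))$ parameters and prompts with the following property. For every subcritical rule, any $\theta$ with $\operatorname{gap}(\theta)<\lambda^2/(160n^2\sqrt\tau)$ contains consistent values in designated coordinates. The student and prompt law depend only on the sample lists.*

*Proof.* Let $H=\lceil\log_2(10n\sqrt\tau/\lambda)\rceil$ and

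$$w=\frac1{n(2^{H+1}-1)}\ge\frac{\lambda}{40n^2\sqrt\tau}.$$

Give node $a$ coordinates $a_0,\dots,a_H$, and set $z_a=\theta_{a_H}$. Add a test gate of probability $w$ whose label is the test of $a$ and whose output is $a_0$. For $1\le j\le H$, add a relay from $a_{j-1}$ to $a_j$ of probability $2^jw$.

Suppose the test of $a$ returns $\sigma$ with probability at least $1-1/\tau$, but $\sigma z_a\le1/2$. Let $j$ be the first index with $\sigma\theta_{a_j}\le1/2$. By Lemma 9, the gate with output $a_j$ contributes at least $2^jw(\lambda-8\alpha)$ to $-\sigma v_{a_j}$.

If $j<H$, the only other gate using $a_j$ contributes at most $24\alpha\,2^jw$ in magnitude. If $j=H$, the other gates are tests and contribute at most $nw\sqrt\tau\le2^Hw\lambda/10$. In both cases $-\sigma v_{a_j}\ge\lambda w/2$. Moving this coordinate to $\sigma$ shows $\operatorname{gap}(\theta)\ge\lambda w/4$, a contradiction. □

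### D.2 Embedding a Brouwer function

We use the randomized form, due to Babichenko (2016), of the lower bound of Hirsch et al. (1989).

> There are absolute constants $L_0,\varepsilon_0,c_0>0$ such that the following holds for all large $p$. Consider functions $f:[0,1]^p\to[0,1]^p$ that are $L_0$-Lipschitz in $\ell_\infty$. Any randomized algorithm that finds $\xi$ with $\|f(\xi)-\xi\|_\infty\le\varepsilon_0$, with probability at least $2/3$ for each such $f$, needs $2^{c_0p}$ evaluations of $f$.

*Proof of Theorem 7(b).* Let $K=\lceil(L_0+1)/\varepsilon_0\rceil$ and $p=\lfloor c_1\tau\rfloor$, for a small absolute constant $c_1$. Let $M$ be a power of two in $[10pK,20pK]$. We build a network and examine any consistent values. Throughout, $O(\log\tau)$ samples estimate a node's value to any fixed accuracy with failure probability at most $\tau^{-2}$.

**State.** There are $p$ state nodes. Let $\xi_i$ be the projection of $z_i+1/2$ onto $[0,1]$. Their tests are given last.

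**Thresholds.** For $i\le p$ and $1\le l\le K$, a threshold node estimates $\xi_i$ to accuracy $1/(4K)$ and tests whether the estimate exceeds $(l-\frac12)/K$. It is pure positive if $\xi_i\ge l/K$, and pure negative if $\xi_i\le(l-1)/K$. Take any sign string that agrees with all pure threshold nodes, and let $\hat\xi_i$ be the fraction of positive signs belonging to $i$. Then $\|\hat\xi-\xi\|_\infty\le1/K$.

**Copies.** Each threshold node is the root of a complete binary tree with $M$ leaves. The two children of a node estimate its value to accuracy $1/8$ and test whether it exceeds $-1/4$ and $1/4$, respectively. If the parent is pure, both children are pure with its sign. In all cases one child is pure: the first if the parent is nonnegative, and the second otherwise. Each level of a tree thus has at most one impure node.

Copy $j$ consists of the $j$th leaves of all $pK$ trees. Call it *good* if all these leaves are pure. At least $0.9M$ copies are good, and the signs of each good copy define a point $\hat\xi$ as above.

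**Encoding.** Reading every leaf with $O(\log\tau)$ samples would not fit in a probe, so we use a code. Put $g=\lceil\log_2\tau\rceil$. A Hamming ball of radius $2g$ in $\{-1,1\}^{8g}$ has at most $2^{7g}$ points. A greedy choice therefore gives $2^g$ words at pairwise distance at least $2g$.

Split each copy into groups of $g$ leaves, padding the last. Give each group $8g$ code nodes. Each of them estimates the signs of the group's leaves and returns one bit of the corresponding word. For a good copy, all code nodes are pure and correct.

**Oracle.** For $i\le p$ and $j\le M$, an oracle node takes the majority of a fixed odd number of samples from each code node of copy $j$. The number is chosen so that a pure node's majority errs with probability at most $2^{-11}$. The test decodes each group to the nearest word, forms $\hat\xi$, and returns the sign of $f_i(\hat\xi)-\hat\xi_i$.

In a good copy, decoding a group fails only if at least $g$ majorities err. This has probability at most $2^{8g}2^{-11g}\le\tau^{-3}$. The whole copy is therefore decoded correctly with probability at least $1-1/\tau$.

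**Vote.** The test of state node $i$ takes one sample from each of its $M$ oracle nodes and returns the sign of their sum.

Every test uses $O(pK+\log^2\tau)$ samples, and there are $O(p^2K^2)$ nodes. For small $c_1$ and large $\tau$, these numbers are at most $\tau/2$ and $\tau^2$.

Suppose $f_i(\xi)-\xi_i>\varepsilon_0$. Every good copy then has $f_i(\hat\xi)-\hat\xi_i>\varepsilon_0-(L_0+1)/K\ge0$, so its $i$th oracle node is pure positive. The vote has mean at least $(0.9\tanh\frac12-0.1)M\ge0.3M$. By Hoeffding's inequality it is positive with probability at least $1-1/\tau$. Consistency gives $z_i>1/2$, so $\xi_i=1$, contradicting $f_i(\xi)\le1$. The opposite sign is symmetric. Hence $\|f(\xi)-\xi\|_\infty\le\varepsilon_0$.

Apply Lemma 11 with $n\le\tau^2$. For $\tau\ge C$, the pair has at most $\tau^3$ parameters and prompts, and gap $\tau^{-5}$ implies consistency. The student does not depend on $f$, and each teacher query can be answered with at most one evaluation of $f$. The quoted lower bound completes the proof. □

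### D.3 Explicit teachers

Pure-Circuit asks for values in $\{0,1,\bot\}$ on a possibly cyclic circuit in which each node is the output of one gate. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate must have at least one Boolean value among its two outputs, and must copy a Boolean input to both. This problem is PPAD-hard (Deligkas et al., 2022).

Read pure positive as $1$, pure negative as $0$, and other values as $\bot$. The two child tests above implement PURIFY. Estimating two signs and returning their NOR implements NOR. By Lemma 11, for fixed $T$ and $\tau\ge C$ and every subcritical rule, finding a point whose gap is at most a suitable inverse polynomial in $d$ is PPAD-hard.

## E Rules That Read the Seeds

*Proof of Proposition 10.* In each gate, let the teacher use the fractional part $\{2^kU\}$ in place of $U$. This changes neither $J$ nor the law of $\omega$.

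Given an $\omega$ of positive probability, each label seed has density $u\mapsto\mathbf 1_I(\{2^ku\})/|I|$, for an interval $I$ that does not depend on $\theta$ or $k$. The joint density of the seeds is bounded uniformly in $k$. On any fixed dyadic box, its integral equals the box's volume once $k$ is large. It therefore converges to $1$ against every integrable function.

Consequently $\mathbb E[G\mid\omega]$ converges to $\bar G(\omega)$, the mean obtained by giving the rule independent uniform seeds. Boundedness and continuity make the family of integrands indexed by $\theta$ compact in $L^1$, so the convergence is uniform in $\theta$.

The limit $\bar G$ does not depend on $\ell$. Conditions (D1) and (D2) for gates with constant $\ell$ pass to the limit. So does the existence of $\bar B$ satisfying (7), because that condition bounds the distance to a fixed finite-dimensional subspace. The proofs of Lemmas 8 and 9 use nothing else about the rule, so their bounds hold for the limiting fields.

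Gates with $\{0,1\}$-valued $\ell$ ignore the seeds, and their fields equal the limit. There are finitely many ramp gates, and they do not depend on $f$. Choose $k$ so that their fields are uniformly within $\alpha$ of the limit. Then the ramp bounds of Lemma 9 hold with $13\alpha$ and $9\alpha$ in place of $12\alpha$ and $8\alpha$. Since $\lambda-9\alpha-66\cdot13\alpha\ge\lambda/2$, the final bound in (13) remains valid, as do the estimates in Appendix C.4 and Lemma 11. □
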